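# From Sparse Jumps to Memorization: The Exponential Factor in Generalization Bounds for Heavy-Tailed SGD Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Dupuis and Viallard bound the generalization gap along an $\alpha$-stable learning trajectory by comparing it with a data-independent one. Their bound grows exponentially with the training time, whereas bounds for Brownian noise grow polynomially. We show that the exponential cannot be removed for any $\alpha<2$, even if the noise has almost the same law as the isotropic one in every direction. We construct such a noise and a bounded, $1$-Lipschitz, $1$-smooth loss on which the dynamics memorizes its $n$ training points in time $(1+o(1))\log n$. The loss uses compressed sensing to identify the largest jumps of the noise and subtract them. Matching upper bounds give two sharp phase transitions, in dimension $n^\beta$ and at time $\tau\log n$. Comparison with a data-independent trajectory always succeeds if $\tau<1/2$ or $\beta<\alpha/(2-\alpha)$, and can fail if both inequalities are reversed. For generalization itself, the thresholds are $\tau=1$ and $\beta=\max\{1,2\alpha/(2-\alpha)\}$.

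## 1 Introduction

A learning problem consists of a distribution $\mu$ on a data space $\mathcal Z$ and a loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$. One would like to solve

$$\min_{w\in\mathbb R^d}\Big\{\mathcal R(w):=\mathbb E_{z\sim\mu}\,\ell(w,z)\Big\},$$

but only a sample $S=(z_1,\dots,z_n)\sim\mu^{\otimes n}$ is available. Stochastic gradient descent (SGD) is therefore applied to

$$\widehat{\mathcal R}_S(w):=\frac1n\sum_{i=1}^n\ell(w,z_i).$$

When the gradient noise is heavy-tailed, a common model of SGD [2] is

$$dW_t=-\nabla\widehat{\mathcal R}_S(W_t)\,dt+dL_t,\tag{1}$$

with $L$ an $\alpha$-stable Lévy process. We study the gap $G_S:=\mathcal R-\widehat{\mathcal R}_S$ along this dynamics.

The first bounds over a whole trajectory combined a fractal dimension with a mutual information term [3, 4]. Dupuis and Viallard [1] replaced the second ingredient by the distance between $W$ and the *expected dynamics* $Y$, whose drift is $-\nabla\mathcal R$. With the constants of the loss set to one, their result reads informally

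$$\sup_{t\le T}\|W_t-Y_t\|\ \text{ and }\ \sup_{t\le T}G_S(W_t)\ \lesssim\ e^{T}\sqrt{\frac{\gamma\log n}{n}},\tag{2}$$

where $\gamma$ is the fractal dimension of the expected trajectory. It allows any strictly stable noise and has no explicit dependence on $d$. It becomes vacuous at $T\approx\frac12\log n$.

There are reasons to suspect that $e^T$ is an artifact of Grönwall's lemma. For Brownian noise, the expected gap at time $T$ is $O(\sqrt T/n)$ [5]. For rotationally invariant stable noise, stability bounds hold under dissipativity [6]. Generalization and privacy bounds that are polynomial in $T$ and $d$ are also known for this noise, in terms of an unquantified regularity radius [7, 8]. Trajectory bounds without mutual information can be derived from stability as well [9]. In the other direction, the overfitting constructions closest to ours [10, 11] have no injected noise.

In this work, we determine how far (2) can be improved for noise that is equally strong in all directions. Section 3 shows that both exponentials in (2) are necessary, even though every one-dimensional projection of the noise is within a factor $1+1/d$ of the isotropic one. To our knowledge, this is the first example of overfitting in logarithmic time under such noise. Section 4 gives matching upper bounds. For $d=n^\beta$ and $T=\tau\log n$, away from the boundary cases, the outcome is as follows.

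| Property | Holds for all problems exactly when |
|---|---|
| The right-hand side of (2) vanishes | $\tau<\frac12$ |
| Some data-independent trajectory is close to $W$ | $\tau<\frac12$ or $\beta<\frac{\alpha}{2-\alpha}$ |
| The gap vanishes along $W$ | $\tau<1$ or $\beta<\max\{1,\frac{2\alpha}{2-\alpha}\}$ |

Thus a dimension-free bound can double the horizon of (2), but cannot go further. No choice of data-independent trajectory achieves this doubling. The proofs are in the appendix.

## 2 Setting and Notations

### 2.1 Learning Dynamics

We start (1) at $W_0=0$, with $L$ independent of $S$, and write $\mathcal W:=\{W_t:0\le t\le T\}$. We use the two assumptions that [1] makes on the loss, with unit constants.

**Assumption 1.** For every $z$, both $\ell(\cdot,z)$ and its gradient are $1$-Lipschitz.

**Assumption 2.** For every $w\in\mathbb R^d$ and $\lambda\in\mathbb R$, we have $\mathbb E_z\,e^{\lambda(\ell(w,z)-\mathcal R(w))}\le e^{\lambda^2/2}$.

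The two quantities of interest are

$$\mathrm{Gen}:=\mathbb E\min\Big\{1,\sup_{t\le T}|G_S(W_t)|\Big\},\qquad \mathrm{Geo}:=\inf_{\mathcal Y}\ \mathbb E\min\{1,d_{\mathrm H}(\mathcal W,\mathcal Y)\}.$$

Here $d_{\mathrm H}$ is the Hausdorff distance. The infimum is over all nonempty bounded random sets $\mathcal Y$ that are independent of $S$, coupled with $W$ in any way. So $\mathrm{Geo}$ is the smallest geometric term that the approach of [1] could use.

The letter $C$ denotes constants that depend only on $\alpha$, and $o(1)$ refers to $n\to\infty$. A function is $K$-smooth if its gradient is $K$-Lipschitz.

### 2.2 Heavy-tailed Noise

Fix $\alpha\in(0,2)$. A symmetric $\alpha$-stable process is described by a finite *spectral measure* $\nu$ on the unit sphere:

$$\mathbb E\,e^{i\langle\xi,L_t\rangle}=e^{-t\psi(\xi)},\qquad \psi(\xi)=\int|\langle\xi,\theta\rangle|^\alpha\,\nu(d\theta).$$

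The isotropic, or rotationally invariant, process has $\psi(\xi)=\|\xi\|^\alpha$. A lower bound would say little if it used directions in which the noise is weak. The next definition excludes them.

**Definition 1.** The noise is *$\epsilon$-round* if $\|\xi\|^\alpha\le\psi(\xi)\le(1+\epsilon)\|\xi\|^\alpha$ for all $\xi$.

Equivalently, for every unit vector $v$, the process $\langle v,L_t\rangle$ is a standard symmetric stable process run at a speed between $1$ and $1+\epsilon$.

## 3 From Heavy Tails to Memorization

A round Gaussian noise contains an independent isotropic component. A round stable noise behaves differently: it can stay extremely close to the graph of an almost flat function.

**Proposition 1.** *There is a constant $C$ such that the following holds for $n$ large, $1\le k\le4n$ and*
$$d\ge\big(k+(nk)^{\alpha/(2-\alpha)}\big)(\log n)^C.$$
*Let $\eta=(\log n)^{-10}$ and $d'=\lfloor d/4\rfloor$. Split $w\in\mathbb R^d$ into blocks $x,y\in\mathbb R^k$ and $w_1,w_2,w_3\in\mathbb R^{d'}$, leaving the other coordinates unused. There are a $1/d$-round noise $L$ and $\eta$-Lipschitz maps $h_1,h_2,h_3:\mathbb R^{d'}\to\mathbb R^k$ such that the filters*
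$$\Phi_1(w)=x-h_1(w_1),\qquad\Phi_2(w)=y-h_2(w_2),\qquad\Phi_3(w)=x-h_3(w_3)$$
*satisfy, on an event $\mathcal E$ of probability $1-o(1)$,*
$$\max_{i}\ \sup_{t\le\log^2n}\|\Phi_i(L_t)\|\le\eta/\sqrt n.$$

The noise jumps along polynomially many random directions. Its coefficients along these directions are heavy-tailed, so they form a nearly sparse vector [12]. Compressed sensing [14] recovers the large coefficients from one block of coordinates, and this predicts the noise in the other blocks. The same compressibility has been used to explain good generalization [13]. Here it lets the loss ignore the noise.

The first consequence is that the geometric estimate in (2) is optimal up to logarithms, whichever data-independent trajectory is used.

**Theorem 1.** *There is a constant $C$ such that, for $n$ large and $d\ge n^{\alpha/(2-\alpha)}(\log n)^C$, there are a $1/d$-round noise and a learning problem with bounded loss, satisfying Assumptions 1 and 2, with the following property. For every $T\in[4,\log^2n]$ and every nonempty bounded random set $\mathcal Y$ independent of $S$, with probability at least $1/3$,*
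$$d_{\mathrm H}(\mathcal W,\mathcal Y)\ge\frac1C\min\Big\{1,\frac{e^T}{\sqrt n\,\log^2n}\Big\}.$$

A large geometric term does not imply overfitting. Our main result shows that overfitting does occur, at twice the time.

**Theorem 2.** *There is a constant $C$ such that, for $n$ large and*
$$d\ge\max\{n,\ n^{2\alpha/(2-\alpha)}\}\,(\log n)^C,$$
*there are a $1/d$-round noise and a learning problem satisfying Assumptions 1 and 2, with $|\ell|$ bounded by an absolute constant, such that with probability $1-o(1)$,*
$$G_S(W_t)\ge\tfrac12\qquad\text{for all }t\in[\log n+5\log\log n,\ \log^2n].$$

The dynamics has two stages, each of length about $\frac12\log n$. In the first, an unstable critical point amplifies the centered histogram of the sample in the filtered coordinate $\Phi_1$. The signs of this vector identify the set of training points. In the second, that set selects a codeword, which is amplified in $\Phi_2$. Near the codeword, the loss is lower on exactly the training points. Using separated codewords to index training sets is an idea of Feldman [10].

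**Remark 1.** The supremum over time is not the cause of the lower bound. Theorem 2 applies to the last iterate. It also applies to a point drawn from the unsmoothed occupation measure of [1, Section 4], with probability $1-1/\tau-o(1)$ when $T=\tau\log n$ and $\tau>1$.

**Remark 2.** The examples depend on $n$, as is usual for minimax lower bounds. They constrain bounds that are uniform over problems, and say nothing about the limit $n\to\infty$ for one fixed problem.

## 4 Matching the Lower Bounds Through a Coupling of the Jumps

We now show that neither the times nor the dimensions in Section 3 can be substantially reduced.

**Theorem 3.** *Make Assumptions 1 and 2, let the noise be $1$-round, and let $T\ge1$. Put $\Lambda=\log(8ndT)$ and $\Gamma=d^{1/\alpha-1/2}$. Then*
$$\mathrm{Geo}\le C\Lambda^C\,\frac{\min\{e^T,\ \Gamma\sqrt T\}}{\sqrt n},\qquad \mathrm{Gen}\le C\Lambda^C\Big(\frac1{\sqrt n}+\min\Big\{\frac{e^T}{n},\ \frac{\Gamma\sqrt T}{n},\ \sqrt{\frac dn}\Big\}\Big).$$
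*If the noise is exactly isotropic, the same bounds hold with $\Gamma=1$.*

The term $e^T/\sqrt n$ comes from the argument of [1]. The terms $e^T/n$ and $\sqrt{d/n}$ follow from standard stability [23, 24] and covering arguments.

For the terms containing $\Gamma$, we do not give the two dynamics the same noise. At each large jump, we change the jump of the second one so as to cancel their difference in that direction. The difference then follows a randomized Kaczmarz iteration [19], and we bound the relative entropy of the change. This is a coupling by change of measure in the spirit of [20], and of [21] for isotropic stable noise.

**Corollary 1.** *Let $d=\lceil n^\beta\rceil$ and $T=\tau\log n$, with $\beta,\tau>0$. Let $\mathrm{Geo}^*$ and $\mathrm{Gen}^*$ be the suprema of $\mathrm{Geo}$ and $\mathrm{Gen}$ over all $1/d$-round noises and all problems satisfying Assumptions 1 and 2.*

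1. *If $\tau<\frac12$ or $\beta<\frac\alpha{2-\alpha}$, then $\mathrm{Geo}^*\to0$. If both inequalities are strictly reversed, then $\liminf\mathrm{Geo}^*>0$.*
2. *If $\tau<1$ or $\beta<\max\{1,\frac{2\alpha}{2-\alpha}\}$, then $\mathrm{Gen}^*\to0$. If both inequalities are strictly reversed, then $\liminf\mathrm{Gen}^*\ge\frac12$.*

This follows by substituting $d$ and $T$ into Theorems 1–3. For Cauchy noise, the two critical dimensions are $n$ and $n^2$. Both exponents diverge as $\alpha\to2$. In this sense heavier tails make overfitting easier, which is opposite to the trend of the fractal term in (2).

The last sentence of Theorem 3 gives a further contrast. Take the problem of Theorem 2, with $d$ polynomial in $n$, and replace its noise by the isotropic one. The tail index is unchanged and $\psi$ changes by a factor of at most $1+1/d$. Yet the gap at time $2\log n$ falls from $\frac12$ to $n^{-1/2+o(1)}$.

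## 5 Conclusion

The exponential factor of [1] is necessary for heavy-tailed noise, even when that noise is nearly isotropic in every direction. A dimension-free bound that avoids it must use more than the tail index and the approximate directional scales of the noise. We located the times and dimensions at which geometric decoupling and generalization fail. We have not shown that the rate for $\mathrm{Gen}$ in Theorem 3 is sharp below these thresholds. Our losses are worst-case constructions, and it is open whether a natural model can filter its noise in a similar way.

---

Appendix A states the known results that we use. Appendix B contains the proofs.

## A Technical Background

**Gaussian matrices** [26]. Let $A$ be a $q\times s$ standard Gaussian matrix. With probability at least $1-2e^{-t^2/2}$, every unit vector $\xi$ satisfies $\big|\|A\xi\|-\sqrt q\big|\le\sqrt s+t$.

**Spherical caps.** If $U$ is uniform on the unit sphere of $\mathbb R^q$ and $\|v\|\le1$, then $\mathbb P(|\langle v,U\rangle|>t)\le2e^{-qt^2/2}$.

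**Kirszbraun's theorem.** A Lipschitz map from a subset of a Euclidean space to another Euclidean space extends to the whole space with the same constant.

**Change of measure.** The Donsker–Varadhan inequality states that $\mathbb E_PX\le\mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}e^X$. In particular, if $X$ is $\sigma$-sub-Gaussian under $P_0$, then $\mathbb E_PX-\mathbb E_{P_0}X\le\sigma\sqrt{2\,\mathrm{KL}(P\|P_0)}$.

**Stable sums** [24, Theorem 4]. Let $g_1,\dots,g_n$ be functions of independent variables $z_1,\dots,z_n$, with $\mathbb E[g_i\mid z_i]=0$ and $\mathbb E[g_i\mid (z_j)_{j\ne i}]=0$. Suppose that changing any $z_j$ with $j\neq i$ changes $g_i$ by at most $\epsilon$. Then, for $q\ge2$,
$$\Big\|\sum_ig_i\Big\|_{L^q}\le12\sqrt2\,qn\epsilon\lceil\log_2n\rceil.\tag{3}$$

## B Postponed Proofs

In Sections B.1–B.4, $n$ is large and
$$\delta=\frac1{\log n},\qquad H=\delta^{-2},\qquad\eta=\delta^{10},\qquad a=\frac1{16\sqrt n},\qquad b=\delta^2a.$$

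### B.1 Technical Lemmas

The first lemma reduces a stable path to a deterministic grid of times. We write $|\nu|$ for the total mass of $\nu$.

**Lemma 1.** *A symmetric stable process satisfies $\mathbb P(\sup_{t\le T}\|L_t\|>r)\le C|\nu|Tr^{-\alpha}$. Moreover, let $t_j=jT/N$. Outside an event of probability $C|\nu|^2T^2/(Nr^{2\alpha})$, every $t\le T$ has an adjacent grid time $t_j$ with $\|L_t-L_{t_j}\|\le2r$.*

**Proof.** Jumps larger than $r$ occur at rate $C|\nu|r^{-\alpha}$. The other jumps form a martingale whose second moment at time $T$ is $C|\nu|Tr^{2-\alpha}$. Doob's inequality gives the first claim.

If the second claim fails on a grid interval, then within that interval the process leaves the $r$-ball around its starting point, and afterwards leaves the $r$-ball around its exit point. By the strong Markov property, this has probability at most $(C|\nu|Tr^{-\alpha}/N)^2$. Sum over the $N$ intervals. ∎

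The filters are only Lipschitz, so functions of them must be smoothed. We use a variant of the Lasry–Lions regularization [16, 17], with the convex envelope argument of [18].

**Lemma 2.** *For every $K>0$ and every $\vartheta$-Lipschitz function $g$ on a Euclidean space, there is a $K$-smooth, $\vartheta$-Lipschitz function $\mathsf M_Kg$ with the following property. Suppose that at a point $w$, for some vector $p$, some $\epsilon\geq 0$ and some $K'\in[0,K)$,*
$$|g(w+v)-g(w)-\langle p,v\rangle|\le\epsilon\|v\|+\tfrac{K'}2\|v\|^2\quad\text{for all }v.$$
*Then*
$$|\mathsf M_Kg(w)-g(w)|\le\frac{\epsilon^2}{2(K-K')},\qquad\|\nabla\mathsf M_Kg(w)-p\|\le2\epsilon\sqrt{\frac K{K-K'}}.$$
*In particular, $|\mathsf M_Kg-g|\le\vartheta^2/(2K)$ everywhere.*

**Proof.** Let $g^\sharp$ be the infimum of the quadratics with Hessian $KI$ that lie above $g$. Let $\mathsf M_Kg$ be the supremum of the quadratics with Hessian $-KI$ that lie below $g^\sharp$.

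Put $\kappa=\epsilon^2/(2(K-K'))$. The quadratics $g(w)+\langle p,v\rangle\pm(\kappa+K\|v\|^2/2)$ lie above and below $g(w+v)$. Hence they also lie above and below $\mathsf M_Kg(w+v)$, which gives the bound on values. Taking $p=0$, $\epsilon=\vartheta$ and $K'=0$ gives the last claim and shows that $\mathsf M_Kg$ is finite. The operator $\mathsf M_K$ is monotone and commutes with translations and with adding constants, so it preserves the Lipschitz constant.

The function $u=g^\sharp+K\|\cdot\|^2/2$ is the sum of $K\|\cdot\|^2$ and a concave function. Therefore
$$u(w+v)+u(w-v)-2u(w)\le2K\|v\|^2.$$
Its convex envelope satisfies the same inequality, as one sees by shifting all points of a convex combination by $\pm v$. The envelope therefore has Hessian between $0$ and $2KI$. It equals $\mathsf M_Kg+K\|\cdot\|^2/2$, so $\mathsf M_Kg$ is $K$-smooth.

Smoothness and the two quadratics give $\langle\nabla\mathsf M_Kg(w)-p,v\rangle\le2\kappa+K\|v\|^2$ for all $v$. Optimizing over $v$ gives the gradient bound. ∎

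Let $R\ge3$ be an absolute constant, fixed in Section B.4. Define $f:\mathbb R^k\to\mathbb R$ by $f(v)=\rho(\|v\|)$, where $\rho(0)=0$ and
$$\rho'(r)=(1-\delta)\min\big\{(r-b)_+,\ \tfrac14,\ \tfrac14(3R+1-r)_+\big\}.$$
The eigenvalues of its Hessian are $\rho''(r)$ and $\rho'(r)/r$. So $f$ is bounded, $\frac14$-Lipschitz and $(1-\delta)$-smooth, and its Hessian has norm at most $\frac14$ where $\|v\|\ge1$.

For a unit vector $c$, let $\mathcal C(c)$ be the cone of those $v\ne0$ with $\|v/\|v\|-c\|<1/20$. The next lemma describes how gradient ascent on $f$ amplifies a small force in the direction $c$.

**Lemma 3.** *Let $g:\mathbb R^k\to\mathbb R^k$ be continuous, with $\|g(v)\|\le\|v\|$, and $g(v)=0$ for $\|v\|\le b$. Suppose that $g(v)=g_0(\|v\|)v/\|v\|$ on $\mathcal C(c)$, where $g_0\ge\rho'$ and $g_0=0$ on $[3R+1,\infty)$. Let $F\ge0$ satisfy $\int_0^HF\le1$. Let $v:[0,H]\to\mathbb R^k$ be bounded and measurable, and put $q(t)=\int_0^t(g(v(s))+F(s)c)\,ds$. Assume that*
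$$\|v(t)-q(t)\|\le\delta^6\Big(b+\sup_{s\le t}\|v(s)\|\Big)\qquad(t\le H).\tag{4}$$
*Then $p=\langle q,c\rangle$ has the following properties on $[0,H]$.*

1. *It is nondecreasing, $0\le p\le4R$, and $\|v-pc\|\le2\delta^3(p+b)$.*
2. *Suppose that $F(t)\ge b$ whenever $t\ge t_0$ and $p(t)\le4b$. Then $p(t)\ge\min\{5R/2,\ be^{t-t_0}/C\}$ for $t\ge t_0+4$.*

**Proof.** Let $Q(t)=\sup_{s\le t}\|q(s)\|$ and $q^\perp=q-pc$. From (4) we get $\|v-q\|\le2\delta^6(b+Q)$. As long as $Q\le b/2$, we have $\|v\|<b$. Hence $q=pc$ and $p'=F$, and the first claim holds during this period.

From the time at which $Q$ reaches $b/2$, consider the conditions
$$Q\le3p,\qquad\|q^\perp\|\le\delta^3p.$$
They hold strictly at that time. While they hold, we have $b\le6p$, so
$$\|v-q\|\le18\delta^6p,\qquad\|v-pc\|\le2\delta^3p.$$
Thus $v\in\mathcal C(c)$, and $g(v)=\kappa v$ for some $\kappa\in[0,1]$. Almost everywhere,
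$$p'\ge F+\kappa(1-18\delta^6)p,\qquad\|q^\perp\|'\le\kappa\big(\|q^\perp\|+18\delta^6p\big).$$
So $p$ is nondecreasing, $Q\le2p$, and $(\|q^\perp\|/p)'\le36\delta^6$. Since $36\delta^6H<\delta^3$, both conditions remain strict. By continuity they hold up to time $H$.

When $p\ge3R+2$ we have $g(v)=0$. Hence $p\le3R+2+\int F\le4R$, which completes the first claim.

For the second claim, $p'\ge F$ gives $p(t_0+4)\ge4b$. After that time, the estimates above give $p'\ge(1-4\delta^3)\rho'(\|v\|)$. Consequently
$$p'\ge(1-2\delta)(p-2b)\ \text{ if }4b\le p\le\tfrac14,\qquad p'\ge\tfrac15\ \text{ if }\tfrac14\le p\le\tfrac{5R}2.$$
The first phase lasts at most $\log(1/b)/(1-2\delta)\le1/\delta$, so the rate $1-2\delta$ loses only a factor $e^2$ against the rate $1$. The second phase lasts at most $13R$. ∎

### B.2 Proof of Proposition 1

The hypothesis implies $\log n\le C\log d$. Let $m=d^4$, and let $A$ be a $d\times m$ standard Gaussian matrix with columns $A_j$. Denote its row blocks by $A_x,A_y,B_1,B_2,B_3$. Let $\mu_\alpha$ be the $\alpha$-th absolute moment of a standard Gaussian variable.

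Let $\Xi$ be an independent process in $\mathbb R^m$ whose coordinates are independent and symmetric stable, each with exponent $\xi\mapsto(1+\frac1{2d})|\xi|^\alpha/(m\mu_\alpha)$. We take $L=A\Xi$, for a realization of $A$ chosen at the end.

**Step 1: roundness.** We use the classical net argument for Euclidean sections [25]. For a unit vector $v$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\frac1m\sum_j|\langle A_j,v\rangle|^\alpha-\mu_\alpha\Big|>\frac{\mu_\alpha}{8d}\Big)\le2e^{-d^2/C}.$$
With probability $1-o(1)$ we have $\|A\|\le3d^2$. The average is then Hölder continuous in $v$, with a constant polynomial in $d$. A net of mesh $d^{-C}$ has $e^{O(d\log d)}$ points. So, with probability $1-o(1)$, the deviation is at most $\mu_\alpha/(4d)$ on the whole sphere. This makes $L$ $1/d$-round.

**Step 2: the maps $h_i$.** Let $s=\lfloor\eta^2d/(C_0\log d)\rfloor$, with $C_0$ a large constant. Apply the Gaussian matrix bound with $t=4\sqrt{s\log m}$ to all supports of size $4s$. With probability $1-o(1)$, every $4s$-sparse vector $\xi$ satisfies
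$$\|B_i\xi\|\ge\tfrac12\sqrt{d'}\,\|\xi\|,\qquad\|A_x\xi\|,\ \|A_y\xi\|\le C\sqrt{k+s\log m}\,\|\xi\|\le\tfrac\eta6\sqrt{d'}\,\|\xi\|.\tag{5}$$
The inverse of $B_i$ on $s$-sparse vectors is then $2/\sqrt{d'}$-Lipschitz. Following [15], we extend it to $\mathbb R^{d'}$ by Kirszbraun's theorem.

We also need the extension to take sparse values. For $\xi\in\mathbb R^m$, let $\lambda(\xi)$ be the average of the absolute values of ranks $s+1,\dots,2s$, in decreasing order. Put
$$\Pi(\xi)_j=\operatorname{sign}(\xi_j)\,(|\xi_j|-\lambda(\xi))_+.$$
The map $\Pi$ fixes $s$-sparse vectors and takes $2s$-sparse values. The function $\lambda$ is $s^{-1/2}$-Lipschitz, and $\Pi(\xi)-\Pi(\xi')$ has at most $4s$ nonzero entries. Hence $\Pi$ is $3$-Lipschitz.

Let $D_i$ be the extension followed by $\Pi$. It is $6/\sqrt{d'}$-Lipschitz, takes $2s$-sparse values, and satisfies $D_i(B_i\xi)=\xi$ for $s$-sparse $\xi$. By (5), the maps
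$$h_1=A_xD_1,\qquad h_2=A_yD_2,\qquad h_3=A_xD_3$$
are $\eta$-Lipschitz.

**Step 3: the noise is nearly sparse.** By Lemma 1, $\mathbb P(\sup_{t\le H}|\Xi^j_t|>r)\le C_1H/(mr^\alpha)$. Put $r_0=(2C_1H/s)^{1/\alpha}$. Write $\Xi=\Xi'+\Xi''$, where $\Xi'$ keeps the coordinates whose supremum exceeds $r_0$. Their number is binomial with mean at most $s/2$, so $\Xi'$ is $s$-sparse with probability $1-o(1)$. Also,
$$\mathbb E\sup_{t\le H}\|\Xi''_t\|^2\le\int_0^{r_0}2C_1Hr^{1-\alpha}\,dr\le CH^{2/\alpha}s^{1-2/\alpha}.$$
By Markov's inequality, with probability $1-o(1)$,
$$\sup_{t\le H}\|\Xi''_t\|\le\epsilon_0:=\delta^{-1}H^{1/\alpha}s^{1/2-1/\alpha}.$$

Apply Lemma 1 to $\Xi$, whose spectral measure has mass $O(1)$, with $r=(nd)^{-10}$ and $N=(nd)^{50}$. Its conclusion holds with probability $1-o(1)$. Since $B_i$ is independent of $\Xi$, a union bound also gives $\|B_i\Xi''_{t_j}\|\le2\sqrt{d'}\epsilon_0$ for all $i,j$, with probability $1-o(1)$. On these events,
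$$\|\Xi_{t_j}-D_i(B_i\Xi_{t_j})\|\le13\epsilon_0.\tag{6}$$

**Step 4: the residual.** None of the events above depends on the choice of the extensions. Fix $B_1,B_2,B_3$ so that these events have conditional probability $1-o(1)$, and then fix the $D_i$. We have
$$\Phi_1(L_t)=A_x\big(\Xi_t-D_1(B_1\Xi_t)\big),$$
and similarly for $\Phi_2$ and $\Phi_3$. The matrices $A_x,A_y$ are independent of the vectors in (6). Hence, outside a further event of probability $6(N+1)e^{-(\log d)^2/2}=o(1)$,
$$\|\Phi_i(L_{t_j})\|\le13(\sqrt k+\log d)\,\epsilon_0\le\frac{\eta}{2\sqrt n}\quad\text{for all }i,j.$$
The last inequality holds once $d/(\log d)^{C'}\ge(nk)^{\alpha/(2-\alpha)}$, for a constant $C'$ depending on $\alpha$. This follows from the hypothesis on $d$.

Passing from grid times to all times costs at most $12d^2(nd)^{-10}\le\eta/(2\sqrt n)$. By averaging, we can finally fix $A_x,A_y$ so that Step 1 and (5) hold, and the remaining events have probability $1-o(1)$ over $\Xi$. ∎

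### B.3 Proof of Theorem 1

We begin with two facts that are also used for Theorem 2. First, on $\mathcal E$, for every $t\le H$ and $V\in\mathbb R^d$,
$$\|\Phi_1(L_t+V)-V^x\|\le\eta/\sqrt n+\eta\|V^{w_1}\|,\tag{7}$$
where superscripts denote blocks. The analogous bounds hold for $\Phi_2$ and $\Phi_3$. Note that $\eta/\sqrt n=16\delta^8b$.

Second, let $g:\mathbb R^k\to\mathbb R$ be $1$-Lipschitz and $(1-\delta)$-smooth, with $\nabla g(0)=0$. Define
$$g^{[i]}:=\mathsf M_{1-\delta/2}(g\circ\Phi_i).$$
Smoothing is always performed on the blocks on which the function depends. By Taylor's formula for $g$, Lemma 2 applies at every $w$, with $p=(\nabla g(\Phi_i(w)),0)$, $\epsilon=\eta\|p\|$ and $K'=(1-\delta)(1+\eta^2)\le1-3\delta/4$. Hence
$$|g^{[i]}-g\circ\Phi_i|\le\delta^9,\qquad\big\|\nabla g^{[i]}-(\nabla g\circ\Phi_i,0)\big\|\le\delta^9\|\nabla g\circ\Phi_i\|\le\delta^9\|\Phi_i\|.\tag{8}$$
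The gradient error is relative, so it does not swamp a very small signal.

Fix a smooth nondecreasing function $\varphi$ that is the identity on $[-5R,5R]$ and is constant on each side of $[-6R,6R]$.

**The problem.** Apply Proposition 1 with $k=1$. Let $z$ be uniform on $\{-1,1\}$, and put
$$\ell(w,z)=-f^{[1]}(w)-\delta^2z\,\varphi\big(x-\mathsf M_1h_3(w_3)\big).$$
This loss is bounded and $1$-Lipschitz, and its smoothness constant is at most $1-\delta/2+O(\delta^2)\le1$. It varies with $z$ by $O(\delta^2)$, so Assumption 2 holds.

**The dynamics.** Let $\bar z$ be the sample mean. Suppose that $\mathcal E$ holds and $|\bar z|\ge a$. Consider first the dynamics $L+V$ obtained by replacing $\varphi$ with the identity. We apply Lemma 3 with
$$v=\Phi_1(L+V),\qquad g=\nabla f,\qquad c=\operatorname{sign}\bar z,\qquad F=\delta^2|\bar z|\ge b.$$
By (8), the derivatives of $V^x-q$ and $V^{w_1}$ have norm at most $\delta^9|v|$. Together with (7), this gives (4).

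Lemma 3 and (7) now give $|V^x|\le4R+o(1)$. Also $\|V^{w_3}\|\le\eta$. So the argument of $\varphi$ stays in $(-5R,5R)$, and $L+V$ coincides with $W$ on $[0,H]$.

**The distance.** For a nonempty bounded set $\mathcal A$, let $J(\mathcal A)=\sup_{\mathcal A}\Phi_1+\inf_{\mathcal A}\Phi_1$. This functional is $4$-Lipschitz for $d_{\mathrm H}$. By Lemma 3,
$$cJ(\mathcal W)\ge(1-2\delta^3)p(T)-4\delta^3b\ge\min\{1,be^T\}/C.$$
By the central limit theorem, each of the events $\bar z\ge a$ and $\bar z\le-a$ has probability at least $0.45$. Since $\mathcal Y$ is independent of $S$, the event $\{|\bar z|\ge a,\ cJ(\mathcal Y)\le0\}$ has probability at least $0.45$. Its intersection with $\mathcal E$ has probability at least $1/3$, and the claimed bound holds there. ∎

### B.4 Proof of Theorem 2

Apply Proposition 1 with $k=4n$, and let $z$ be uniform on $\{1,\dots,k\}$. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $o_1,\dots,o_k$ be an orthonormal basis of $\mathbb R^k$, to be chosen in Step 4.

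**Step 1: the loss.** It has three ingredients.

*Rewarding a codeword.* Choose unit vectors $c_u\in\mathbb R^k$, indexed by the subsets $u\subseteq\{1,\dots,k\}$, at mutual distance at least $\frac14$. They exist by a volume argument. Indeed, the balls of radius $\frac12$ around a maximal separated set cover the shell $\frac34\le\|v\|\le\frac54$, so that set has at least $2^k$ points. Put
$$B_u(v)=\chi(\|v\|/R)\,\Big(1-\chi\big(20\,\big\|v/\|v\|-c_u\big\|\big)\Big),\qquad f_z=f+\sum_{u\ni z}B_u.$$
The $B_u$ have disjoint supports, contained in $\{\|v\|\ge R\}$. Their gradients and Hessians have norms $O(1/R)$ and $O(1/R^2)$, with absolute constants. Fix $R\geq 3$ so that both are at most $\frac18$. Then $f_z$ is $\frac38$-Lipschitz and $(1-\delta)$-smooth.

*Recording the sample.* Put
$$\lambda_j(w)=\langle o_j,x\rangle-\mathsf M_1\langle o_j,h_3\rangle(w_3),\qquad D_z=\varphi(\lambda_z)-\frac1k\sum_{j=1}^k\varphi(\lambda_j).$$

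*Selecting a codeword.* Let $P_u$ be the set of $v\in\mathbb R^k$ with $\langle o_j,v\rangle\ge a$ for $j\in u$ and $\langle o_j,v\rangle\le-a$ for $j\notin u$. These sets are at mutual distance at least $2a$. Put
$$\omega=\chi\big(\mathsf M_{20}\|\Phi_1\|-1\big),\qquad I_u=1-\chi\Big(\frac4a\,\mathsf M_{20/a}\operatorname{dist}(\Phi_1,P_u)\Big),$$
$$\sigma_u=\varphi\Big(\frac{\langle c_u,y\rangle-\mathsf M_{1/a}\langle c_u,h_2\rangle(w_2)}a\Big),\qquad E=a^2\,\omega\sum_uI_u\sigma_u.$$
Since $\Phi_1$ is $2$-Lipschitz, the last claim of Lemma 2 gives the following.

- The gate $\omega$ vanishes near every point where $\|\Phi_1\|\le1$. It equals $1$ where $\|\Phi_1\|\ge4$.
- The function $I_u$ equals $1$ near every point where $\Phi_1\in P_u$. It vanishes near every point where $\operatorname{dist}(\Phi_1,P_u)\ge a$.

In particular, at most one term of $E$ is nonzero near any given point. The functions $I_u$ and $\sigma_u$ are bounded, $O(1/a)$-Lipschitz and $O(1/a^2)$-smooth. So $E$, like $D_z$, has bounded values, gradient and smoothness constant, all with absolute bounds.

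The loss is
$$\ell(w,z)=-f^{[1]}(w)-f_z^{[2]}(w)-\delta^2D_z(w)-\delta^2E(w).$$
Its first two terms depend on disjoint blocks, so its smoothness constant is at most $1-\delta/2+O(\delta^2)\le1$. Its Lipschitz constant is at most $\frac58+o(1)$, and it is bounded by an absolute constant. By (8), it varies with $z$ by at most $1+o(1)$. Hoeffding's lemma then gives Assumption 2.

**Step 2: an auxiliary dynamics.** From now on, $u$ is the set of values that occur in $S$. Let $N_j$ be the number of occurrences of $j$, and put
$$\bar z=\sum_j\Big(\frac{N_j}n-\frac1k\Big)o_j,\qquad c=\frac{\bar z}{\|\bar z\|}.$$
The number of pairs $i<i'$ with $z_i=z_{i'}$ has mean and variance at most $n/8$. So $\sum_jN_j^2\le2n$ with probability $1-o(1)$. We work on the intersection $\mathcal E'$ of this event with $\mathcal E$.

On $\mathcal E'$ we have $3/(4n)\le\|\bar z\|^2\le2/n$. Every coefficient of $\bar z$ has absolute value at least $1/(4n)$. Hence
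$$\langle o_j,c\rangle\ge2a\quad(j\in u),\qquad\langle o_j,c\rangle\le-2a\quad(j\notin u).\tag{9}$$

Let $\widetilde W=L+V$ solve $d\widetilde W=\nabla U(\widetilde W)\,dt+dL$ from $0$, where
$$U=f^{[1]}+\frac1n\sum_if_{z_i}^{[2]}+\delta^2\sum_j\Big(\frac{N_j}n-\frac1k\Big)\lambda_j+\delta^2a^2\omega\sigma_u.$$
This is $-\widehat{\mathcal R}_S$ with the clipping of the $\lambda_j$ removed and the correct codeword selected. The blocks $(x,y,w_1,w_2)$ of $\widetilde W$ form a closed system. Given $S$, that system depends on the basis only through $c$.

**Step 3: the auxiliary dynamics memorizes.** First apply Lemma 3 with direction $c$ and
$$v=\Phi_1(\widetilde W),\qquad g=\nabla f,\qquad F=\delta^2\|\bar z\|\ge b.$$
By (8), the derivatives of $V^x-q$ and $V^{w_1}$ have norm at most $\delta^9\|v\|+O(ab)$, the second term coming from $\nabla\omega$. Together with (7), this gives (4). Consequently, for some $t_1=\log(1/b)+O(1)$, we have $\|\Phi_1(\widetilde W_t)\|\ge2R$ and $\omega(\widetilde W_t)=1$ on $[t_1,H]$.

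Next apply Lemma 3 with direction $c_u$ and
$$v=\Phi_2(\widetilde W),\qquad g=\frac1n\sum_i\nabla f_{z_i},\qquad F=b\,\omega\,\varphi'(\cdot),$$
where $\varphi'$ has the same argument as in $\sigma_u$. Every $z_i$ belongs to $u$. So on $\mathcal C(c_u)$ we have $f_{z_i}(v)=\rho(\|v\|)+\chi(\|v\|/R)$, and $g$ has the required form. The derivatives of $V^y-q$ and $V^{w_2}$ have norm at most $\delta^9\|v\|+O(\eta b)$, which gives (4).

If $t\ge t_1$ and $p(t)\le4b$, then $\|v(t)\|\le5b$. The argument of $\varphi'$ is then at most $5\delta^2+\eta^2$ in absolute value, so $F(t)=b$. By Lemma 3, we have $\Phi_2(\widetilde W_t)\in\mathcal C(c_u)$ and $\|\Phi_2(\widetilde W_t)\|\ge2R$ on $[t_2,H]$, where
$$t_2=2\log(1/b)+O(1)=\log n+4\log\log n+O(1).$$
At these times $f_z-f$ equals $\mathbf 1\{z\in u\}$ at $\Phi_2(\widetilde W_t)$. By (8),
$$G_S(\widetilde W_t)=1-\frac{|u|}k+O(\delta^2)\ge\frac34-o(1)\qquad(t_2\le t\le H).\tag{10}$$

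**Step 4: returning to the true dynamics.** As in Section B.3, $\|V^x\|\le4R+o(1)$ and $\|V^{w_3}\|\le2\eta$. So $|\lambda_j(\widetilde W_t)|<5R$ for all $j$ and $t\le H$.

Call a time $t$ *bad* if $v:=\Phi_1(\widetilde W_t)$ satisfies $\|v\|>1$ and $v\notin P_u$. By the properties of $\omega$ and $I_u$, at every other time we have $\nabla U(\widetilde W_t)=-\nabla\widehat{\mathcal R}_S(\widetilde W_t)$.

Write $v=\langle v,c\rangle c+v^\perp$. Lemma 3 gives $\|v^\perp\|\le10R\delta^3$, and $\langle v,c\rangle\ge\frac34$ whenever $\|v\|>1$. By (9), a bad time therefore requires $|\langle o_j,v^\perp\rangle|>a/2$ for some $j$.

Now draw the basis from the Haar measure, independently of $(S,L)$, and condition on $(S,L,c)$. This determines $\mathcal E'$ and $v^\perp$. The coordinate vector $(\langle o_j,v^\perp\rangle)_j$ is then uniform on the sphere of radius $\|v^\perp\|$ in a hyperplane of $\mathbb R^k$. On $\mathcal E'$, the conditional probability that $t$ is bad is thus at most
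$$2k\exp\Big(-\frac{(k-1)a^2}{800R^2\delta^6}\Big)\le e^{-\delta^{-5}}.$$

By Fubini's theorem and Markov's inequality, there is a fixed basis for which, with probability $1-o(1)$, the event $\mathcal E'$ holds and the bad times in $[0,H]$ have Lebesgue measure at most $e^{-\delta^{-3}}$. Both drifts are bounded by a constant, and $\nabla\widehat{\mathcal R}_S$ is $1$-Lipschitz. Grönwall's lemma gives
$$\sup_{t\le H}\|W_t-\widetilde W_t\|\le Ce^{\delta^{-2}-\delta^{-3}}=o(1).$$
Since $G_S$ is $2$-Lipschitz, the theorem follows from (10). ∎

### B.5 Proof of Theorem 3

**A representation of the noise.** Let $\pi$ be a finite measure on orthogonal projections of $\mathbb R^d$. Consider Poisson points $(t,r,Q,g)$ with intensity
$$dt\otimes\alpha r^{-1-\alpha}dr\otimes\pi(dQ)\otimes\mathcal N(0,I)(dg).$$
The symmetric Lévy process with jumps $rQg$ has exponent $c_\alpha\int\|Q\xi\|^\alpha\pi(dQ)$, for a constant $c_\alpha>0$. We obtain $L$ by taking for $\pi$ the image of $\nu/c_\alpha$ under $\theta\mapsto\theta\theta^\top$.

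Averaging $\psi(\xi)\le2\|\xi\|^\alpha$ over a standard Gaussian $\xi$ gives $|\nu|\le Cd^{\alpha/2}$. For a unit vector $v$, Hölder's inequality gives
$$1\le\psi(v)\le|\nu|^{1-\alpha/2}\Big(\int\langle\theta,v\rangle^2\nu(d\theta)\Big)^{\alpha/2}.$$
It follows that
$$\int\|Qv\|^2\,\pi(dQ)\ge\Gamma^{-\alpha}\|v\|^2/C_2\quad\text{for all }v.\tag{11}$$
For the isotropic noise we can instead take $\pi$ to be a point mass at the identity. Then (11) holds with $\Gamma=1$, and the rest of the proof is unchanged.

**Lemma 4.** *Let $b_1,b_2$ be bounded $1$-Lipschitz vector fields, let $\epsilon>0$, and let $dW=b_1(W)dt+dL$. There is a process $L'$ on $[0,T]$ such that the solution of $dW'=b_2(W')dt+dL'$, with $W'_0=W_0$, satisfies*
$$\mathrm{KL}\big(\mathrm{Law}(L')\,\|\,\mathrm{Law}(L)\big)\le C\Lambda^{2/\alpha}\Gamma^2T\epsilon^2,\qquad\mathbb E\sup_{t\le T,\ t<t_\star}\|W_t-W_t'\|^2\le C\epsilon^2.$$
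*Here $t_\star=\inf\{t\le T:\|b_1(W'_t)-b_2(W'_t)\|>\epsilon\}$, with $\inf\emptyset=\infty$.*

**Proof.** Define $r_0$ by $r_0^{-\alpha}=4C_2\Lambda\Gamma^\alpha$, and let $\Delta_t=(W_t-W_t')\mathbf 1\{t<t_\star\}$. There are finitely many points with $r>r_0$. At each of them, in order of time, replace $g$ by $g+Q\Delta_{t-}/r$. This defines $L'$.

At such a point, $\Delta$ becomes $(I-Q)\Delta$, or $0$ if $t\geq t_\star$. Between these points, $\|\Delta\|$ increases at rate at most $\|\Delta\|+\epsilon$. In particular, $\Delta$ is bounded. By (11),
$$J(\Delta):=r_0^{-\alpha}\int\|Q\Delta\|^2\pi(dQ)\ge4\Lambda\|\Delta\|^2.$$

Let $2\le q\le\Lambda$. We have $\|(I-Q)\Delta\|^q\le\|\Delta\|^q-\|\Delta\|^{q-2}\|Q\Delta\|^2$. The compensation formula and Young's inequality give, for $t'<t$,
$$\begin{aligned}\mathbb E\|\Delta_t\|^q-\mathbb E\|\Delta_{t'}\|^q&\le\int_{t'}^t\mathbb E\big[2q\|\Delta\|^q+\epsilon^q-\|\Delta\|^{q-2}J(\Delta)\big]\\&\le\int_{t'}^t\mathbb E\big[\epsilon^q-\tfrac12\|\Delta\|^{q-2}J(\Delta)\big].\end{aligned}$$

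Taking $q=\Lambda$ gives $\mathbb E\|\Delta_t\|^\Lambda\le\epsilon^\Lambda$. We also have $\|\Delta_t\|\le e(\|\Delta_{\lfloor t\rfloor}\|+\epsilon)$ and $(T+1)^{1/\Lambda}\le e$. This proves the distance bound.

Taking $q=2$ gives $\mathbb E\int_0^TJ(\Delta)\le2T\epsilon^2$. Condition on all Poisson data except the Gaussian marks of the points with $r>r_0$. Each shift depends only on the earlier marks, or equivalently on the earlier shifted marks. The chain rule and the data processing inequality bound the relative entropy by
$$\frac12\,\mathbb E\sum_{r>r_0}\frac{\|Q\Delta_{t-}\|^2}{r^2}\le\frac1{2r_0^2}\,\mathbb E\int_0^TJ(\Delta)\le\frac{T\epsilon^2}{r_0^2}.\qquad∎$$

We now prove the five bounds of the theorem. Apply Lemma 1 with $r=1/n$ and $N=\lceil(ndT)^6\rceil$. Outside an event of probability $C/n$, every $W_t$ is within $3/n$ of some $W_{t_j}$. The same holds for the expected dynamics $Y$. For $\mathrm{Gen}$, it therefore suffices to bound $\mathbb E\max_j|G_S(W_{t_j})|$. Note that $\log N\le C\Lambda$.

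**The bound $e^T/\sqrt n$.** If $Y$ and $W$ have the same noise, Grönwall's lemma gives
$$\sup_{t\le T}\|W_t-Y_t\|\le\int_0^Te^{T-t}\|\nabla G_S(Y_t)\|\,dt.$$
Since $Y$ is independent of $S$, we have $\mathbb E\|\nabla G_S(Y_t)\|\le n^{-1/2}$.

**The bound $\Gamma\sqrt{T/n}$.** Take $\epsilon=C\sqrt{\Lambda/n}$. If $Y$ is independent of $S$, McDiarmid's inequality on the grid gives
$$\mathbb P\Big(\sup_{t\le T}\|\nabla G_S(Y_t)\|>\epsilon\Big)\le C/n.$$
Given $S$, apply Lemma 4 with $b_1=-\nabla\widehat{\mathcal R}_S$ and $b_2=-\nabla\mathcal R$. By Pinsker's inequality, the conditional law of $W'$ is within total variation $\epsilon'=C\Lambda^{1/\alpha}\Gamma\sqrt T\epsilon$ of the law of $Y$.

A maximal coupling, conditional on $S$, gives a copy of $Y$ that is independent of $S$ and equals $W'$ with probability at least $1-\epsilon'$. Outside an event of probability $\epsilon'+C/n$, we then have $Y=W'$ and $t_\star=\infty$. Hence $\mathrm{Geo}\le C\epsilon+\epsilon'+C/n$.

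**The bound $\Gamma\sqrt T/n$.** We select a grid time by exponential weights, as in [22]. Let $X(w,z)=\mathcal R(w)-\ell(w,z)$, which is $2$-Lipschitz in $w$. For a path $w$ and an index $\iota=(j,\pm)$, put $X_\iota(z)=\pm X(w_{t_j},z)$. Define probability weights $p_\iota$ and a functional $\Psi$ by
$$p_\iota\propto\exp\Big(n^{-1/2}\sum_{i=1}^nX_\iota(z_i)\Big),\qquad\Psi(w,S)=\sum_\iota p_\iota X_\iota(z_1).$$
The entropy of $p$ is at most $C\Lambda$. By the Gibbs variational formula and the exchangeability of the sample,
$$\mathbb E\max_j|G_S(W_{t_j})|\le\mathbb E\Psi(W,S)+C\Lambda/\sqrt n.\tag{12}$$

Let $S'$ be $S$ with $z_1$ resampled. Given $(S,S')$, apply Lemma 4 with $b_1=-\nabla\widehat{\mathcal R}_S$, $b_2=-\nabla\widehat{\mathcal R}_{S'}$ and $\epsilon=2/n$. Then $t_\star=\infty$. Let $P_0$ be the law of $(W',S)$ when $L'$ is replaced by $L$. The actual law of $(W',S)$ has relative entropy at most
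$$\mathcal K=C\Lambda^{2/\alpha}\Gamma^2T/n^2$$
with respect to $P_0$. We may assume $\mathcal K\le1$, since otherwise the claimed bound is trivial.

Under $P_0$, the point $z_1$ is independent of $(W',z_2,\dots,z_n)$. We can write $\Psi=\phi'(t)$ at $t=n^{-1/2}$, where $\phi(t)=\log\sum_\iota q_\iota e^{tX_\iota(z_1)}$ and the probability weights $q_\iota$ do not involve $z_1$. Convexity gives $t\phi'(t)\le\phi(2t)-\phi(t)$. Jensen's inequality gives $\mathbb E_{P_0}\phi(2t)\le2t^2$ and $\mathbb E_{P_0}\phi(t)\ge0$. Therefore $\mathbb E_{P_0}\Psi\le2/\sqrt n$.

Let $X^*=\max_j|X(W'_{t_j},z_1)|$, so that $|\Psi(W',S)|\le X^*$. Assumption 2 gives $\mathbb E_{P_0}e^{(X^*)^2/4}\le\sqrt2(N+1)$. Thus $\Psi$ is $C\sqrt\Lambda$-sub-Gaussian under $P_0$. By change of measure,
$$\mathbb E\Psi(W',S)\le2/\sqrt n+C\sqrt{\Lambda\mathcal K},\qquad\mathbb E(X^*)^2\le C\Lambda.$$

Finally, let $\Delta^*=\sup_{t\le T}\|W_t-W'_t\|$. The weights of $W$ and $W'$ differ by at most $4\sqrt n\Delta^*$ in $\ell^1$. So
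$$\mathbb E|\Psi(W,S)-\Psi(W',S)|\le\mathbb E\big[2\Delta^*+4\sqrt n\,\Delta^*X^*\big]\le C\sqrt{\Lambda/n}.$$
Together with (12), this gives the bound.

**The bound $e^T/n$.** Condition on $L$ and fix a grid time $t$. By Grönwall's lemma, changing one sample point moves $W_t$ by at most $2e^T/n$.

Let $g_i$ be $X(W_t^{(i)},z_i)$ averaged over $z_i'$, where $W^{(i)}$ is trained with $z_i$ replaced by an independent copy $z_i'$. Then $|G_S(W_t)-\frac1n\sum_ig_i|\le4e^T/n$. The variables $\mathbb E[g_i\mid z_i]$ are independent, centered and $1$-sub-Gaussian. Inequality (3) applies to $g_i-\mathbb E[g_i\mid z_i]$, with $\epsilon=4e^T/n$. Hence
$$\|G_S(W_t)\|_{L^\Lambda}\le C\big(\sqrt{\Lambda/n}+\Lambda^2e^T/n\big).$$
The maximum over the grid costs a factor $(N+1)^{1/\Lambda}\le C$.

**The bound $\sqrt{d/n}$.** Each $W_{t_j}$ lies in the ball of radius $T$ around $L_{t_j}$. These balls are independent of $S$. Their union has a $1/n$-net with at most $(N+1)(1+2nT)^d$ points. The sub-Gaussian maximal inequality on this net gives $\mathbb E\max_j|G_S(W_{t_j})|\le C\sqrt{d\Lambda/n}$. ∎
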